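# Compressive Mahalanobis Metric Learning Has a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive metric learning the data are projected before the metric is known. We determine which Mahalanobis metrics survive the projection. For the metric $\|M(x-x')\|$ on $\mathbb R^d$, with $M\succeq0$, the threshold is
$$D(M)=d-(\operatorname{tr}M)^2/\operatorname{tr}(M^2).$$
For well-conditioned $M$, a Gaussian sketch of $x$ with slightly more than $D(M)$ rows can be converted exactly into a shorter Gaussian sketch of $Mx$. Conversely, no embedding, even a nonlinear and data-dependent one, supports all metrics with the spectrum of $M$ in fewer than $D(M)+1$ dimensions on worst-case data. As a consequence, the optimal dimension for supporting every metric of condition number at most $\kappa$, with distortion $K$, is $(1+o(1))\,d\left(\frac{\kappa-K}{\kappa+K}\right)^2$. For every bounded data distribution, we also bound the error of compressive metric learning from both sides by the error of ambient learning under a constraint on $D(M)$.

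## I. Introduction

Nearest-neighbour classification and clustering depend on the distance they are given. Mahalanobis metric learning fits this distance to labelled examples by choosing a linear transformation $M$ of the features. In high dimension this is expensive, in both samples and computation [2].

Random projection is a natural remedy. If $M$ is known, one applies it first and projects afterwards, and $O(\log n)$ dimensions suffice for $n$ points [3], [6]. Compressive learning reverses the order. The learner sees only $Gx$, for a Gaussian matrix $G$ with $k$ rows, and must choose a metric $\|LG(x-x')\|$ afterwards.

Palias and Kabán [1] bounded the generalisation error in this setting through the stable dimension of the data support. They also bounded the error added by compression, but that bound never falls below the Lipschitz constant of the loss. Their experiments suggest a value of $k$ beyond which performance stops improving. This leaves two questions. Which ambient metrics can be realised after projection to $k$ dimensions? Could another way of compressing realise more?

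### A. Our contributions

Both answers are governed by $D(M)$. We prove the following.

- **Exact conversion** (Theorems 4 and 7). From $G$ and $M$ alone we construct $L$ such that $LG=G'M$ with high probability, where $G'$ is again a standard Gaussian matrix. We determine the number of rows this requires up to a universal constant for every $M$. For well-conditioned $M$ and $o(D(M))$ output rows, it is $(1+o(1))D(M)$.
- **All metrics at once** (Theorem 8). One projection simultaneously supports all well-conditioned metrics below the threshold. The stable dimension of the data contributes only an additive term.
- **Optimality among all embeddings** (Theorems 12 and 13). On worst-case data, nonlinear and data-dependent embeddings cannot improve even the leading constant.
- **The error of learning** (Theorem 14). Projection to $k$ dimensions acts as the constraint $D(M)\le k$, distribution by distribution.

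The main new tool is Lemma 3. It extracts Gaussian vectors with prescribed, adaptively chosen means from the rows of a Gaussian matrix.

### B. Related work

The Euclidean case is the Johnson–Lindenstrauss lemma [3], whose optimal dimension is studied in [4], [5]. Moretti, Pellizzoni and Silvestri [7] allow diagonal weights to be revealed after sketching. Their estimator need not be a metric, and its general error bound scales with $\|M^2\|_F$. Stark and Harrow [8] and Bluhm and Stilck França [9] compress positive semidefinite forms, with errors governed by trace norms or rank. These results do not identify a threshold for a given metric. Verma and Branson [2] impose a Frobenius constraint on the metric. We find that projection itself imposes one, centred at the identity.

The closest work in technique is that of Montanari and Zhou on projection pursuit. They bound the Wasserstein radius of the projections of a Gaussian point cloud [10], and construct exceptional projections by message passing [11]. Lemma 6 is a non-asymptotic relative of the first result, and the iteration in Theorem 4 is a linear relative of the second. Their results concern limiting empirical distributions, for a fixed number of output rows. Ours is an exact identity between matrices, for an arbitrary covariance, and allows a number of output rows proportional to $k$.

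We also use Gaussian conditioning in the style of Bolthausen [12], and Gelbrich's bound [13]. The lower bound for arbitrary embeddings rests on the permutation property of Blekherman, Kummer, Sanyal, Shu and Sun [14], and on a root bound of Marcus, Spielman and Srivastava [15].

## II. Theoretical results

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. A *standard* Gaussian vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. Throughout, $G\in\mathbb R^{k\times d}$ and $g\in\mathbb R^d$ are standard. The Gaussian width of a set is $\omega(T)=\mathbb E\sup_{x\in T}g^\top x$. The letter $C$ denotes universal constants that may change between occurrences.

Replacing $M$ by $(M^\top M)^{1/2}$ leaves the metric unchanged, so we take $M\succeq0$.

**Definition 1 (Anisotropy dimension).** For nonzero $M\succeq0$, let
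$$D(M):=d-\frac{(\operatorname{tr}M)^2}{\|M\|_F^2},\qquad \bar M:=\frac{\operatorname{tr}M}{\|M\|_F^2}\,M,\qquad \beta(M):=\|\bar M\|.$$
We set $D(0):=0$.

Expanding the square gives
$$D(M)=\min_{c\ge0}\|cM-I\|_F^2=\|\bar M-I\|_F^2,\qquad \operatorname{tr}\bar M=\|\bar M\|_F^2=d-D(M).\tag{1}$$
Hence $1\le\beta(M)\le1+\sqrt{D(M)}$, and $\beta(M)$ is at most the condition number of $M$.

We need the following known results.

**Lemma 2 ([16], [17]; for (b), see also [1, Lemma 4]).**

(a) If $f$ is 1-Lipschitz for $\|\cdot\|_F$, then $\operatorname{Var}f(G)\le1$, and each tail of $f(G)-\mathbb Ef(G)$ beyond $t$ has probability at most $e^{-t^2/2}$. If $\mathbb P(G\in\Omega)\ge1/2$, then $G$ is within Frobenius distance $t$ of $\Omega$ with probability at least $1-e^{-t^2/2}$.

(b) For a fixed matrix $F$, $\mathbb E\|GF\|\le\|F\|_F+\sqrt k\|F\|$. If $d\le k$, then $\mathbb E\sigma_{\min}(G)\ge\sqrt k-\sqrt d$.

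(c) Let $T=-T$ lie in the centred ball of radius $b$. With probability at least $1-2e^{-t^2}$,
$$\sup_{x\in T}\big|\|Gx\|-\sqrt k\|x\|\big|\le C(\omega(T)+tb).$$
If $k=d$, then $\mathbb E\sup_{x,x'\in T}x^\top Gx'\le Cb\,\omega(T)$.

(d) For any seminorm $|\cdot|_*$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E|g|_*)^2/\epsilon^2)$ sets of $|\cdot|_*$-diameter at most $\epsilon$.

### A. Converting a sketch

For a fixed unit vector $u$, the vector $G^\top u$ is standard. Letting $u$ depend on $G$ allows us to shift its mean. The next lemma does this repeatedly, and the cost is only the *operator* norm of the matrix of shifts.

**Lemma 3.** Let $k\ge2p$ and $t\ge0$. Let $\zeta$ be a random variable independent of $G$, and let $\varphi_1,\dots,\varphi_p$ be measurable maps into $\mathbb R^d$. Using auxiliary randomness, one can construct orthonormal $u_1,\dots,u_p\in\mathbb R^k$, and i.i.d. standard $g_1,\dots,g_p\in\mathbb R^d$ independent of $\zeta$, with the following property.

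Put $b_i=\varphi_i(\zeta,g_1,\dots,g_{i-1})$, and let $B$ have rows $b_i^\top$. Outside an event of probability at most $3e^{-t^2/2}$,
$$\|B\|\le\sqrt k-5\sqrt p-3t\quad\Longrightarrow\quad G^\top u_i=g_i+b_i\ \text{ for all }i.\tag{2}$$

*Proof.* We may assume $d\ge p$, by appending independent Gaussian columns to $G$ and zeros to the $b_i$. Let $h_i\in\mathbb R^d$ and $\eta_i\in\mathbb R^k$ be independent auxiliary standard vectors. Along with the $u_i$ we build orthonormal vectors $v_i\in\mathbb R^d$. Write
$$P_i=I-\sum_{j\le i}v_jv_j^\top,\qquad Q_i=I-\sum_{j\le i}u_ju_j^\top.$$
Step $i$ is as follows, with all choices made by fixed measurable rules.

1. Choose $v_i$ so that $P_ib_i=0$, and put $\xi_i=Q_{i-1}Gv_i$.
2. Put $Y_{ij}=v_j^\top(b_i+h_i)$ for $j\le i$, and $Y_{ij}=0$ for $j>i$.
3. Choose a unit vector $u_i\perp u_1,\dots,u_{i-1}$ with $u_i^\top\xi_j=Y_{ij}$ for all $j\le i$. If there is none, the step *fails*, and we take any unit $u_i\perp u_1,\dots,u_{i-1}$.
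4. Put $g_i=(I-P_i)h_i+P_iG^\top u_i$.

For $j\le i$ we have $u_i^\top Gv_j=u_i^\top\xi_j$. So if step $i$ succeeds, then
$$G^\top u_i=(I-P_i)(b_i+h_i)+P_iG^\top u_i=b_i+g_i.$$

*Distributions.* Let $\mathcal F_i$ be generated by $\zeta$ and $(\xi_j,\eta_j,g_j)_{j\le i}$. We claim that, given $\mathcal F_i$, the matrix $Q_iGP_i$ has the law of $Q_iZP_i$ for an independent standard $Z$. This holds for $i=0$.

Assume it for $i-1$, and condition on $\mathcal F_{i-1}$, which fixes $v_i$. Then $\xi_i$, $Q_{i-1}GP_i$, $h_i$ and $\eta_i$ are independent, and $\bar\xi_i:=\xi_i+(I-Q_{i-1})\eta_i$ is standard. Condition further on $\xi_i$, $\eta_i$ and $(I-P_i)h_i$, which fixes $u_i$. The two terms of
$$Q_{i-1}GP_i=u_iu_i^\top GP_i+Q_iGP_i$$
are then independent, and each is standard on its own subspace. This proves the claim for $i$. It also shows that $g_i$ is standard given $\mathcal F_{i-1}$, whether or not any step fails.

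*Norm bounds.* Let $U,V,\Xi,\bar\Xi$ have columns $u_i,v_i,\xi_i,\bar\xi_i$. Then $\bar\Xi$ is standard, and
$$Y=BV+T_1,\qquad \Xi=\bar\Xi-UT_2.$$
Here $(T_1)_{ij}=v_j^\top h_i$ for $j\le i$, $(T_2)_{ji}=u_j^\top\eta_i$ for $j<i$, and all other entries vanish. By successive conditioning, each of $T_1,T_2$ has i.i.d. standard entries on its triangle. Filling in the remaining entries and applying Jensen's inequality gives $\mathbb E\|T_1\|,\mathbb E\|T_2\|\le2\sqrt p$.

By Lemma 2(a,b), outside an event of probability $3e^{-t^2/2}$, both norms are at most $2\sqrt p+t$ and $\sigma_{\min}(\bar\Xi)\ge\sqrt k-\sqrt p-t$. The hypothesis in (2) then gives
$$\|Y\|\le\sqrt k-3\sqrt p-2t\le\sigma_{\min}(\Xi).\tag{3}$$

*No step fails under (3).* Suppose that the steps before $i$ succeeded. Then $u_l^\top\xi_j=Y_{lj}$ for all $l<i$ and $j\le i$, since both sides vanish when $j>l$. Let $\Xi_i$ consist of the first $i$ columns of $\Xi$, and let $y_l\in\mathbb R^i$ consist of the first $i$ entries of row $l$ of $Y$. For $\Gamma=Q_{i-1}\Xi_i$, (3) gives
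$$\Gamma^\top\Gamma=\Xi_i^\top\Xi_i-\sum_{l<i}y_ly_l^\top\succeq y_iy_i^\top.$$
Hence some $w$ in the range of $\Gamma$ has $\|w\|\le1$ and $\Xi_i^\top w=\Gamma^\top w=y_i$. Since $2i-1<k$, we can complete $w$ to a unit vector by adding a vector orthogonal to $u_1,\dots,u_{i-1},\xi_1,\dots,\xi_i$. The result is a valid $u_i$. ∎

We now take each shift to be a linear function of an earlier Gaussian vector. This turns a change of mean into a change of covariance.

**Theorem 4 (Exact conversion).** Let $N\succeq0$, $m\ge1$, $0<\delta<1$ and $t\ge0$. Suppose that
$$\sqrt k\ge\frac{\|N-I\|_F}{1-\delta}+\max\{1,\|N\|\}\Big(11\sqrt{m/\delta}+4t\Big).\tag{4}$$
From $G$, $N$ and auxiliary randomness, one can construct $L\in\mathbb R^{m\times k}$ with orthonormal rows, and a standard $G'\in\mathbb R^{m\times d}$, such that
$$\mathbb P(LG=G'N)\ge1-4e^{-t^2/2}.$$

*Proof.* By rotation invariance we take $N$ diagonal. Put
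$$J=\lceil\pi/\delta\rceil-1,\quad \theta=\frac{\pi}{J+1},\quad \sigma=\sin\theta\le\delta,\quad \gamma=\cos\theta,\quad p=Jm.$$
Factor $N=N_1N_0$. The diagonal matrix $N_0$ keeps the $r$ diagonal entries of $N$ that are below $\sigma$, and $N_1$ keeps the others. The remaining diagonal entries of each factor equal 1.

Let $F=f(N_1)$, where $f(x)=\sqrt{x^2-\sigma^2}-\gamma$. For $x\ge\sigma$ we have $-1\le f(x)\le x$, and
$$|f(x)|=\frac{|x-1|(x+1)}{\sqrt{x^2-\sigma^2}+\gamma}\le\frac{|x-1|(x+1)}{x-\sigma+\gamma}\le|x-1|\frac{1+\sigma}{\gamma}\le\frac{|x-1|}{1-\sigma}.$$
For $x<\sigma$ we have $1\le|x-1|/(1-\sigma)$. Therefore $r+\|F\|_F^2\le\|N-I\|_F^2/(1-\delta)^2$. As $6\sqrt\pi<11$, condition (4) implies
$$\sqrt{k-r}\ge\|F\|_F+\max\{1,\|N\|\}(6\sqrt p+4t).\tag{5}$$

*Applying $N_0$.* One column can be multiplied by any $x\in[0,1]$ at the cost of one row. Let $\xi$ be that column, and let $\xi'$ be its first $k-1$ entries. Choose an orthogonal matrix, depending only on $\xi$, that maps $\xi$ to
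$$\Big(x\xi',\ \sqrt{\|\xi\|^2-x^2\|\xi'\|^2}\Big).$$
Apply it to $G$ and delete the last row. The chosen column becomes $x\xi'$, and the other columns remain standard and independent of $\xi$. After $r$ such steps we have $L_0G=\tilde GN_0$, where $L_0$ has orthonormal rows and $\tilde G\in\mathbb R^{(k-r)\times d}$ is standard.

*Applying $N_1$.* Apply Lemma 3 to $\tilde G$, grouping its vectors $g_i$ into $m\times d$ blocks $H_1,\dots,H_J$. Let $\zeta=H_0$ be another independent standard block, and give block $j$ the shift $H_{j-1}F$. Then $B$ is a standard $p\times d$ matrix times $F$. By Lemma 2(a,b),
$$\|B\|\le\|F\|_F+\|F\|(\sqrt p+t)$$
except with probability $e^{-t^2/2}$. Let $U_j$ have as rows the vectors $u_i^\top$ of block $j$. By (5) and Lemma 3, with probability at least $1-4e^{-t^2/2}$,
$$U_j\tilde G=H_j+H_{j-1}F\qquad(1\le j\le J).\tag{6}$$

Take weights $a_j\propto\sin(j\theta)$ for $0\le j\le J+1$, with $\sum_ja_j^2=1$. Then $a_0=a_{J+1}=0$ and $a_{j-1}+a_{j+1}=2\gamma a_j$, so $\sum_ja_ja_{j+1}=\gamma$. The matrix
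$$X:=\sum_{j=1}^Ja_j(H_j+H_{j-1}F)=\sum_{j=0}^JH_j(a_jI+a_{j+1}F)$$
has independent centred Gaussian rows, with covariance
$$I+2\gamma F+F^2=(F+\gamma I)^2+\sigma^2I=N_1^2.$$
Thus $G':=XN_1^{-1}$ is standard. The matrix $L:=(\sum_ja_jU_j)L_0$ has orthonormal rows, and (6) gives $LG=XN_0=G'N$. ∎

The construction uses only elementary linear algebra and never sees the data. Taking $N=\bar M$ and rescaling $L$ gives $LG=G'M$. Every guarantee for a Gaussian projection applied *after* $M$ therefore transfers to data that were projected *before* $M$ was chosen.

For the converse, we recall Gordon's comparison theorem.

**Lemma 5 ([18]).** Let $(X_{ij})$ and $(Y_{ij})$ be finite centred Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$ for all indices, with equality when $i=i'$. Then, for all real numbers $\lambda_{ij}$,
$$\mathbb E\min_i\max_j(X_{ij}-\lambda_{ij})\ge\mathbb E\min_i\max_j(Y_{ij}-\lambda_{ij}).$$

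**Lemma 6.** Let $S\subset\mathbb R^d$ be nonempty and $t\ge0$. If $\mathbb E\operatorname{dist}(g,S)^2\ge(\sqrt k+t)^2+1$, then the probability that $G^\top u\in S$ for some unit vector $u$ is at most $e^{-t^2/2}$.

*Proof.* Apply Lemma 5 with $i=(u,x)$ and $j=v$, where $u,v$ are unit vectors and $x\in S$. Take
$$X=u^\top Gv+g_0,\qquad Y=h^\top u+g^\top v,\qquad \lambda=x^\top v,$$
where $g_0\in\mathbb R$ and $h\in\mathbb R^k$ are standard, and $G,g,g_0,h$ are independent. The difference of covariances is $(1-u^\top u')(1-v^\top v')$, as required. Passing from finite to dense index sets gives
$$\mathbb E\min_u\operatorname{dist}(G^\top u,S)\ge\mathbb E\operatorname{dist}(g,S)-\sqrt k\ge t,$$
where the last step uses $\operatorname{Var}\operatorname{dist}(g,S)\le1$. The minimum is 1-Lipschitz in $G$, so Lemma 2(a) completes the proof. ∎

Let $k^*(M,m)$ be the least $k$ for which there is a joint law of standard $G\in\mathbb R^{k\times d}$, standard $G'\in\mathbb R^{m\times d}$ and an arbitrary matrix $L$, with $\mathbb P(LG=G'M)\ge0.99$.

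**Theorem 7 (Cost of conversion).** For every nonzero $M\succeq0$ and $m\ge1$, writing $D=D(M)$ and $\beta=\beta(M)$,
$$\sqrt D-5\le\sqrt{k^*(M,m)}\le\sqrt D+C\Big(D^{1/6}(\beta^2m)^{1/3}+\beta\sqrt m\Big),\tag{7}$$
$$C^{-1}\min\{d,D+\beta^2m\}\le k^*(M,m)\le C\min\{d,D+\beta^2m\}.\tag{8}$$

*Proof.* For the upper bounds, apply Theorem 4 to $\bar M$ with $t=4$ and $\delta=\min\{1/2,(\beta^2m/D)^{1/3}\}$. Also $k^*\le d$, because a square $G$ is almost surely invertible.

For the lower bounds, let $k=k^*$, and take $M$ diagonal with its largest entry first. For $0\le\eta\le1/2$, put $N=(1-\eta)\bar M$ and $E=N^2-N$. We claim that
$$\operatorname{tr}E+(m-1)E_{11}\ge0\quad\Longrightarrow\quad D+\eta(d-D)\le(\sqrt k+4)^2+1.\tag{9}$$

Consider the cone $S=\{Nz:z^\top Ez\ge0\}$. If $z^\top Ez\ge0$, then
$$\|Nz-g\|^2\ge z^\top Nz-2z^\top Ng+\|g\|^2\ge g^\top(I-N)g.$$
Hence $\mathbb E\operatorname{dist}(g,S)^2\ge\operatorname{tr}(I-N)=D+\eta(d-D)$.

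Now let $z=G'^\top u$, where $u$ is the normalised first column of $G'$. Then $z_1^2\sim\chi_m^2$, and the other coordinates are independent and standard. So $z^\top Ez$ is a linear combination of independent $\chi_1^2$ variables, with mean $\operatorname{tr}E+(m-1)E_{11}\ge0$.

Its centred version $Z$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By Hölder's inequality and $\mathbb E|Z|=2\mathbb EZ_+$,
$$\sqrt{\mathbb EZ^2/15}\le\mathbb E|Z|\le2\sqrt{\mathbb EZ^2\ \mathbb P(Z\ge0)}.$$
Thus $\mathbb P(Z\ge0)\ge1/60$, which also holds if $Z$ is identically zero.

With probability at least $1/60-0.01>e^{-8}$, the nonzero vector $Nz$ therefore lies both in $S$ and in the row space of $G$. Lemma 6 with $t=4$ proves (9).

For $\eta=0$, (1) gives $\operatorname{tr}E=0$, and $E_{11}=\beta^2-\beta\ge0$. This proves the lower bound in (7). It also gives $D+\beta^2\le Ck$. For (8) we consider two cases.

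- If $\beta\ge4$, then $E_{11}\ge\beta^2/8$ and $\operatorname{tr}E\ge-\eta(d-D)$. Apply (9) with $\eta(d-D)=\min\{(d-D)/2,(m-1)\beta^2/8\}$.
- If $\beta<4$, use $k\ge\operatorname{rank}(G'M)=\min\{m,\operatorname{rank}M\}\ge\min\{m,d-D\}$, where the last step is Cauchy–Schwarz.

In each case, combining with $D+\beta^2\le Ck$ gives (8). ∎

In particular, $k^*(M,m)=(1+o(1))D(M)$ whenever $\beta^2m=o(D(M))$.

### B. All metrics at once

Theorem 4 fixes the metric before $G$ is drawn. On a set of small Gaussian width, we can exchange the quantifiers.

**Theorem 8 (Uniform guarantee).** Let $T=-T$ lie in the unit ball, and let $s\ge\max\{1,\omega(T)^2\}$. Let $b\ge1$, $r\ge0$ and $\epsilon,\delta\in(0,1)$ satisfy
$$\sqrt k\ge\frac r{1-\delta}+\frac{Cb^3s}{\epsilon^2\sqrt\delta}.$$
With probability at least $1-3e^{-s}$, for every $N\succeq0$ with $\|N-I\|_F\le r$ and $\|N\|\le b$, there is a matrix $L$ such that
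$$\sup_{z\in T}\big|\|LGz\|^2-\|Nz\|^2\big|\le\epsilon.$$

*Proof.* *A net of metrics.* Let $|A|_*=\sup_{z\in T}|z^\top Az|$. By Lemma 2(c), this seminorm has expectation at most $C\sqrt s$ on a standard matrix. Every admissible $N$ has $\|N^2-I\|_F\le2b\sqrt k$. By Lemma 2(d), there is a set $\mathcal N_0$ of at most $\exp(Cb^2ks/\epsilon^2)$ admissible matrices whose squares approximate every admissible $N^2$ within $\epsilon/2$ in $|\cdot|_*$. It suffices to achieve error $\epsilon/2$ on $\mathcal N_0$.

*A nearby good projection.* Let $m=\lceil C_1b^4s^2/\epsilon^4\rceil$, for a large universal constant $C_1$. For $N\in\mathcal N_0$, let $\Omega_N$ be the closed set of matrices $G_0$ for which some $L\in\mathbb R^{m\times k}$ with $\|L\|\le1$ satisfies
$$\sup_{z\in T}\big|\|LG_0z\|-\sqrt m\|Nz\|\big|\le Cb\sqrt s.\tag{10}$$
The Sudakov–Fernique inequality gives $\omega(NT)\le b\sqrt s$. So Theorem 4 with $t=3$, and Lemma 2(c) applied to $G'$, give $\mathbb P(G\in\Omega_N)\ge1/2$. By Lemma 2(a) and a union bound, with probability at least $1-e^{-s}$, the matrix $G$ is within Frobenius distance $\tau=Cb\sqrt{ks}/\epsilon$ of every $\Omega_N$.

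*Correcting the difference.* Let $\hat T$ be the closed convex hull of $T$. By Lemma 2(c), with probability at least $1-2e^{-s}$, every $x\in\hat T\cap\ker G$ has $\|x\|\le C\sqrt{s/k}$. The minimax theorem then gives, for every $v\in\mathbb R^d$,
$$\inf_{a\in\mathbb R^k}\max_{x\in\hat T}(v-G^\top a)^\top x=\max_{x\in\hat T\cap\ker G}v^\top x\le C\|v\|\sqrt{s/k}.\tag{11}$$

Given $N\in\mathcal N_0$, choose $G_0\in\Omega_N$ with $\|G_0-G\|_F\le\tau$, and choose $L$ as in (10). Apply (11) to each row of $L(G_0-G)$ and sum the squares. Since $T$ is symmetric, this gives $L'$ with
$$\sup_{z\in T}\|(L+L')Gz-LG_0z\|\le C\tau\sqrt{s/k}\le Cbs/\epsilon.$$
Hence $\|(L+L')Gz\|/\sqrt m$ differs from $\|Nz\|$ by at most $Cbs/(\epsilon\sqrt m)\le\epsilon/(6b)$ on $T$. Their squares differ by at most $\epsilon/2$. ∎

For a data support $\mathcal X$ and $T=(\mathcal X-\mathcal X)/\operatorname{diam}(\mathcal X)$, one may take $s$ to be the stable dimension used in [1].

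### C. Optimality among all embeddings

**Definition 9.** A map $f:X\to\mathbb R^k$ *supports* $M$ with distortion $K\ge1$ if some matrix $L$ satisfies, for all $x,x'\in X$,
$$\|M(x-x')\|\le\|L(f(x)-f(x'))\|\le K\|M(x-x')\|.$$
For $M\succ0$ with eigenvalues $\mu_i$, let
$$D_K(M):=\min\Big\{\sum_i(\nu_i-1)^2:\ c\ge0,\ \ c\mu_i\le\nu_i\le cK\mu_i\text{ for all }i\Big\}.$$

Thus $D_1=D$. Our lower bound uses two facts about polynomials. A polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. For a homogeneous stable $h$, let $H(h)$ be the set of $w$ such that all roots of $x\mapsto h(w+x\mathbf 1)$ are nonpositive. Let $\mathsf e_k$ be the elementary symmetric polynomial of degree $k$.

**Lemma 10 (Permutation property [14, Theorem 2.11]).** Let $h$ be a nonzero real homogeneous multiaffine stable polynomial of degree $k$. If $w\in H(\mathsf e_k)$, then some permutation of $w$ belongs to $H(h)$.

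**Lemma 11 (cf. [15]).** Let $q$ be a real-rooted polynomial of degree $d$. Let $x_0$ exceed all its roots, and put $\alpha=q(x_0)/q'(x_0)$. For $0\le j<d$, every root of $q^{(j)}$ is at most $x_0-(j+1)\alpha$.

*Proof.* For a real-rooted $p$ with roots $\lambda_i$, let $\phi_p=p/p'=(\sum_i(x-\lambda_i)^{-1})^{-1}$. To the right of the roots, $\phi_p$ is concave and increases from 0 to $\infty$. Let $x(p)$ be the point there at which $\phi_p=\alpha$. Every root of $p$ is at most $y:=x(p)-\alpha$, and strictly less if $\deg p\ge2$.

In the latter case, concavity and the identity $\phi_p'=1-\phi_p/\phi_{p'}$ give
$$\alpha=\phi_p(y+\alpha)\le\phi_p(y)+\alpha-\alpha\,\phi_p(y)/\phi_{p'}(y).$$
Hence $\phi_{p'}(y)\ge\alpha$, that is, $x(p')\le x(p)-\alpha$. Now iterate from $x(q)=x_0$. ∎

**Theorem 12 (Arbitrary embeddings).** Let $X_0=\{0,e_1,\dots,e_d\}$, where the $e_i$ are the standard basis vectors, and let $M=\operatorname{diag}(\mu)\succ0$. Suppose that $f:X_0\to\mathbb R^k$ supports, with distortion $K$, every matrix obtained by permuting the diagonal of $M$. Then
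$$k\ge D_K(M)+1.$$

*Proof.* Let $r_i=f(e_i)-f(0)$. These vectors are nonzero. By reducing $k$, we may assume that they span $\mathbb R^k$, so $1\le k\le d$. Suppose that $k<D_K+1$, where $D_K=D_K(M)$.

Let $\mathcal C$ be the closed convex cone generated by the box $\prod_i[\mu_i^2,K^2\mu_i^2]$. Then $D_K$ is the minimum over $a\in\mathcal C$ of the convex function $\sum_i(\sqrt{a_i}-1)^2$. Since $D_K\le D(M)<d$, a minimiser $a^*$ is nonzero, and so all its coordinates are positive.

Put $\nu_i=\sqrt{a_i^*}$ and $w_i=1/\nu_i-1$. The gradient at $a^*$ is $-w$. Optimality over a cone gives
$$w^\top a\le0\ \text{ for all }a\in\mathcal C,\qquad w^\top a^*=0.\tag{12}$$
The equality says that $\sum_i\nu_i=\sum_i\nu_i^2$. Hence $\sum_i\nu_i=d-D_K$.

Apply Lemma 11 to $q(x)=\prod_i(x+w_i)$ at $x_0=1$. Here $\alpha=1/\sum_i\nu_i$. Every root of $q^{(d-k)}(x)=(d-k)!\,\mathsf e_k(w+x\mathbf 1)$ is therefore at most
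$$1-\frac{d-k+1}{d-D_K}<0.$$
So $w-\epsilon\mathbf 1\in H(\mathsf e_k)$ for some $\epsilon>0$.

The polynomial $h(v)=\det(\sum_iv_ir_ir_i^\top)$ is nonzero and homogeneous of degree $k$. It is multiaffine by the Cauchy–Binet formula. It is stable because a complex symmetric matrix with positive definite imaginary part is invertible. Moreover, $H(h)=\{v:\sum_iv_ir_ir_i^\top\succeq0\}$. Lemma 10 gives a permutation $\pi$ with
$$W:=\sum_iw_{\pi(i)}r_ir_i^\top\succeq\epsilon\sum_ir_ir_i^\top\succ0.$$

By hypothesis, some $L\ne0$ satisfies $\mu_{\pi(i)}\le\|Lr_i\|\le K\mu_{\pi(i)}$ for all $i$. The vector defined by $a_{\pi(i)}=\|Lr_i\|^2$ belongs to $\mathcal C$. But $w^\top a=\operatorname{tr}(LWL^\top)>0$, contradicting (12). ∎

Theorems 8 and 12 meet at the same constant.

**Theorem 13 (Gaussian projection is optimal).** Let $\mathcal M$ be a nonempty family of positive definite matrices of condition number at most $\kappa$, closed under orthogonal conjugation. Put $\Delta=\sup_{M\in\mathcal M}D_K(M)$.

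(a) Let $X\subset\mathbb R^d$ have $n\ge2$ points, let $\epsilon>0$, and let $k\ge(1+\epsilon)\Delta+C_{\kappa,K,\epsilon}\ln^2n$. With probability at least $1-3n^{-4}$, the map $x\mapsto Gx$ supports all of $\mathcal M$ on $X$ with distortion $(1+\epsilon)K$.

(b) Every map $X_0\to\mathbb R^k$ that supports all of $\mathcal M$ with distortion $K$ has $k\ge\Delta+1$.

(c) Fix $1<K<\kappa$, and let $d\to\infty$ with $d<n\le e^{o(\sqrt d)}$. Consider the least $k$ such that every $n$-point subset of $\mathbb R^d$ has a map into $\mathbb R^k$ supporting all metrics of condition number at most $\kappa$ with distortion $K$. Then
$$k=(1+o(1))\,d\left(\frac{\kappa-K}{\kappa+K}\right)^2.$$

*Proof.* (a) Given $M\in\mathcal M$, let $N$ have the same eigenvectors, and the minimising eigenvalues $\nu_i$ of Definition 9. Then $\|N-I\|_F^2\le\Delta$, and for some $c>0$,
$$c\|Mz\|\le\|Nz\|\le cK\|Mz\|\quad\text{for all }z.$$
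Since $\sum_i\nu_i=\sum_i\nu_i^2$, we have $\min_i\nu_i\le1\le\max_i\nu_i$. So the spectrum of $N$ lies in $[1/b,b]$, with $b=K\kappa$.

Apply Theorem 8 to the normalised differences of points of $X$, with $s=4\ln n$ and $r=\sqrt\Delta$. An additive error $\epsilon'/b^2$ in $\|Nz\|^2$ is a relative error of at most $\epsilon'$. Take $\epsilon'$ and $\delta$ small in terms of $\epsilon$, and rescale $L$.

(b) This follows from Theorem 12.

(c) Let $\mathcal M$ contain all positive definite matrices of condition number at most $\kappa$. Scale $M$ so that $\mu_i\in[1,\kappa]$. The choice $\nu_i=2\max\{\mu_i,K\}/(\kappa+K)$ shows that $\Delta\le d\big(\frac{\kappa-K}{\kappa+K}\big)^2$.

Conversely, let $M$ have $\theta d$ eigenvalues equal to $\kappa$ and the rest equal to 1. For $c\ge0$, put $x=(c\kappa-1)_+$ and $y=(1-cK)_+$. Then $Kx+\kappa y\ge\kappa-K$. By Cauchy–Schwarz, every feasible $\nu$ satisfies
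$$\frac1d\sum_i(\nu_i-1)^2\ge\theta x^2+(1-\theta)y^2\ge\frac{(\kappa-K)^2}{K^2/\theta+\kappa^2/(1-\theta)}.$$
As $\theta\to K/(K+\kappa)$, the denominator tends to $(K+\kappa)^2$.

The lower bound now follows from (b), for any $n$-point set containing $X_0$. The upper bound follows from (a) with $K/(1+\epsilon)$ in place of $K$, on letting $d\to\infty$ and then $\epsilon\to0$. ∎

### D. The error of compressive learning

We represent a labelled pair by $z=(x-x')/\operatorname{diam}(\mathcal X)$ and the indicator $y$ that the two labels agree. Only $\|z\|\le1$ is used below. Let the loss $\ell(\cdot,y)$ be $\rho$-Lipschitz. For a matrix $A$ with $d$ columns, define its true error by $\mathcal L(A):=\mathbb E\,\ell(\|Az\|^2,y)$. Also let
$$\mathcal E(k,b):=\inf\{\mathcal L(M):M\succeq0,\ D(M)\le k,\ \|M\|\le b\}.$$
This is a deterministic quantity defined in the ambient space.

**Theorem 14 (Compressive error).**

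(a) Suppose that $\eta:=(1/k+k/n)^{1/5}<1$ and $m:=\lfloor\eta^3k/1600\rfloor\ge1$. Let $\hat L$ minimise the empirical error on $n$ i.i.d. compressed pairs $(Gz_i,y_i)$, over $L\in\mathbb R^{k\times k}$ with $\|L^\top L\|_F\le m^{-1/2}$. Then
$$\mathbb E\,\mathcal L(\hat LG)\le\mathcal E(k,1)+C\rho\eta.$$

(b) Suppose that $\ell(\cdot,y)$ is convex, and let $t>0$. With probability at least $1-e^{-t^2/2}$, every matrix $L$ satisfies
$$\mathcal L(LG)\ge\mathcal E\big((\sqrt k+t)^2+1,\ \infty\big).$$

*Proof.* (a) Fix $M$ with $\|M\|\le1$ and $D(M)\le k$. We first construct a feasible compressed metric with nearly the same error. If $M=0$, we take $L=0$. Otherwise let $c=\operatorname{tr}M/\|M\|_F^2\ge1$, and put
$$M'=(1-\eta)M+\eta I,\qquad \frac1{c'}=\eta+\frac{1-\eta}c,\qquad N=c'M'.$$
Then $1\le c'<1/\eta$, $\|N\|\le c'$, and
$$N-I=(1-\eta c')(\bar M-I).\tag{13}$$

Take $\delta=\eta c'/2$ and $t=\sqrt m$. The first term on the right of (4) is at most $(1-\delta)\sqrt k$. The second is at most $20c'\sqrt{m/\eta}\le\delta\sqrt k$. So Theorem 4 applies.

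Let $L_*=L/(c'\sqrt m)$, padded with zero rows, if the conversion succeeds. Let $L_*=0$ otherwise. This matrix is feasible and independent of the sample. On success, $\|L_*Gz\|^2=\|G'M'z\|^2/m$, and the latter has mean $\|M'z\|^2$ and variance at most $2/m$. Since $\|M'^2-M^2\|\le2\eta$,
$$\mathbb E\,\mathcal L(L_*G)\le\mathcal L(M)+\rho\big(2\eta+\sqrt{2/m}+4e^{-m/2}\big).$$

Symmetrisation and contraction [17], with independent random signs $\varepsilon_i$, give
$$\mathbb E\big[\mathcal L(\hat LG)-\mathcal L(L_*G)\big]\le\frac{2\rho}{n\sqrt m}\,\mathbb E\Big\|\sum_i\varepsilon_i(Gz_i)(Gz_i)^\top\Big\|_F\le\frac{2\rho(k+1)}{\sqrt{mn}},$$
because $\mathbb E\|Gz\|^4\le k(k+2)$. As $m\ge\eta^3k/3200$, both $m^{-1/2}$ and $k/\sqrt{mn}$ are at most $C\eta$. Taking the infimum over $M$ proves (a).

(b) Let $k'=(\sqrt k+t)^2+1$. The set
$$\mathcal K=\{A\succeq0:\mathcal L(A^{1/2})<\mathcal E(k',\infty)\}$$
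is convex, and its members satisfy $D(A^{1/2})>k'$. We may assume that it is nonempty, so $d>k'$. Fix $0<t'<t$, and put $r=(\sqrt k+t')^2+1$.

When $\operatorname{tr}A=1$, we have $D(A^{1/2})=d-(\operatorname{tr}A^{1/2})^2$. The function $\operatorname{tr}A^{1/2}$ is continuous and concave. So
$$\mathcal C=\{A\succeq0:\operatorname{tr}A=1,\ D(A^{1/2})\le r\}$$
is compact and convex. It is disjoint from the closure of the convex set $\{A/\operatorname{tr}A:A\in\mathcal K\}$. By strict separation, some symmetric $W$ has $\operatorname{tr}(WA)>0$ on $\mathcal C$ and $\operatorname{tr}(WA)<0$ on $\mathcal K$.

Let $S=\{x:x^\top Wx\le0\}$. Choose measurably a nearest point $x\in S$ to $g$, and put $A=\mathbb Exx^\top$. Then $\operatorname{tr}(WA)\le0$, so either $A=0$ or $D(A^{1/2})>r$. Cauchy–Schwarz in an eigenbasis of $A$ gives $\mathbb E\,x^\top g\le\operatorname{tr}A^{1/2}$, as in [13]. In both cases,
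$$\mathbb E\operatorname{dist}(g,S)^2\ge\|A^{1/2}-I\|_F^2\ge r.$$

If $G^\top L^\top LG\in\mathcal K$, then $\operatorname{tr}(LGWG^\top L^\top)<0$. Some normalised row $u$ of $L$ then has $G^\top u\in S$. By Lemma 6, this has probability at most $e^{-t'^2/2}$. Let $t'\uparrow t$. ∎

**Remark 15.** The two bounds match when the infimum in (b) is attained at a metric of bounded norm, say $\|M\|\le b$. Indeed, (13) with $\eta=1-\sqrt{k/k'}$ gives
$$\mathcal E(k,b)\le\mathcal E(k',b)+2\rho b^2(t+1)/\sqrt k.$$
After rescaling (a) by $b$, the two right-hand sides differ by $O(\rho b^2k^{-1/5})$ for $n\ge k^2$ and $t\le k^{3/10}$. This holds for every $d$. Part (a) covers the truncated loss of [1], with a different norm constraint on the compressed metric. Part (b) requires convexity, so it covers the untruncated version of that loss.

## III. Worked examples

We report no experiments. The following values are computed from Definition 1.

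### A. Reweighting features

Suppose that $r$ features are multiplied by $a\ge0$ and the others are unchanged. Then
$$D(M)=\frac{r(d-r)(a-1)^2}{d-r+ra^2}.$$
For fixed $r$ and $a$, this tends to $r(a-1)^2$ as $d\to\infty$. Emphasising a few unknown features therefore has a cost independent of the ambient dimension.

Doubling half of the features gives $D(M)=d/10$. By Theorem 12, no embedding of $X_0$ into $d/10$ dimensions supports all such reweightings without distortion. Yet $X_0$ has stable dimension $O(\log d)$. Low stable dimension alone therefore does not ensure that the metrics on a data set survive compression.

### B. Whitening

The classical Mahalanobis distance uses $M=\Sigma^{-1/2}$, for a covariance matrix $\Sigma$. If the eigenvalues of $\Sigma$ are $i^{-2a}$ with $a>0$, then
$$\frac{D(M)}d\to\Big(\frac a{a+1}\Big)^2,\qquad \beta(M)\to\frac{2a+1}{a+1}.$$
The condition number diverges, but $\beta(M)$ stays bounded, so Theorem 7 is sharp. For eigenvalues $1/i$, extracting an $o(d)$-row Gaussian sketch of the whitened data takes $(1+o(1))d/9$ rows of the original sketch.

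## IV. Conclusions and Future Work

A Gaussian projection to $k$ dimensions retains the well-conditioned metrics that lie, after rescaling, within Frobenius distance about $\sqrt k$ of the identity. Within this radius the sketch can be converted exactly. Beyond it, no embedding works for all orientations of the metric on worst-case data. The same constraint governs the error of compressive learning.

Three questions remain open. We do not know the leading constant of $k^*(M,m)$ when $\beta^2m$ is comparable to $D(M)$. Our uniform guarantee needs $s=o(\sqrt k)$, whereas $s=o(k)$ suffices for one fixed metric. Finally, Theorem 12 applies to sparse and fast projections too, but we have not shown that they attain the threshold.
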